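\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\hspace{.1in}}

\title{Exact Likelihoods and Fast Sampling Without an Inverse Transform:\\ A Black-Box Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard generative models with exact likelihoods and fast exact samplers, namely autoregressive models and normalizing flows, can also be run backwards from data to noise. We show that this third property does not follow from the first two. We consider architectures that call a network as a black box and are correct for every network, and we introduce the \textbf{Commit-and-Open Sampler (COS)}. It samples $d$-bit data and evaluates likelihoods exactly, in polynomial time with $O(d)$ calls, and its likelihood is differentiable in the network outputs. For any budget $T$ between $d$ and $\exp(cd^{1/5})$, COS can be sized so that the following holds with overwhelming probability over a random network. Every autoregressive model or flow with $T$ calls to that network and $T$ bits of trained parameters is at total variation distance at least $1-1/T$ from COS. Every evidence lower bound or lossless code built from such components within that budget loses $\Omega(d/\log^4T)$ bits. Conversely, if only calls are counted, every architecture that samples and evaluates exactly with $q$ calls has an encoder and a decoder with $q$ calls that lose at most $q$ bits. For polynomial budgets, the worst-case cost of requiring an inverse is thus determined up to a polylogarithmic factor.
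\end{abstract}

\section{Introduction}

A basic goal in density estimation is a flexible model that can both score a given point and produce new ones. \citet{li2022} describe the ideal as an expressive, differentiable model with fast sampling and fast likelihood evaluation. Their Neural Inverse Transform Sampler (NITS) represents each conditional cumulative distribution function by a network, reads off the partition function from two evaluations, and samples by inversion. They point out that this \emph{integration trick} handles one coordinate at a time, which confines the model to an autoregressive form.

Normalizing flows \citep{dinh2017} dispense with the ordering of coordinates but keep the mechanism: a sample is the image of noise under a map that can be undone, and the likelihood is found by undoing it. Variational autoencoders and diffusion models \citep{kingma2014,ho2020} undo the map approximately, and pay for the error in their evidence lower bound (ELBO). This raises the question of whether any other mechanism exists. Is every architecture with an exact likelihood and a fast exact sampler an inverse transform sampler in disguise?

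We study the question for architectures that use their network as a black box. They may query it, but they must remain correct whatever function it computes. This is how NITS uses its weight model and how a coupling flow uses its conditioners, and it is why training cannot break their normalization. The requirement appears to favor a positive answer. The likelihood of $x$ sums over all the ways the sampler could have reached $x$, and it is hard to see how to compute this sum for an arbitrary network without retracing the sampler's steps.

The answer is nevertheless negative. We give a multidimensional integration trick that sums out a latent variable exactly, for every network, although the posterior of that variable is hard to sample. We then let the network decide which latent variables are summed out and which become part of the sample. The likelihood remains easy to compute, but an inverse would have to recover the discarded variables.

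\head{Our Contributions} We construct an explicit architecture, the Commit-and-Open Sampler (COS), with exact sampling and exact differentiable likelihoods in polynomial time (Lemma~\ref{lem:exact}). Our main result, Theorem~\ref{thm:main}, shows that for a random network its distribution is far from that of \emph{every} invertible model within a given budget of calls and parameters. The competitor may use any latent space and unlimited computation, and it may be trained with full knowledge of the network. The same theorem bounds ELBOs and lossless codes (Corollary~\ref{cor:main}).

We also prove a converse for all exact architectures (Theorem~\ref{thm:upper}). Requiring an inverse costs at most one bit per network call, and costs nothing if the likelihood evaluator repeats all the calls of the sampler. Against polynomial budgets, COS attains the general bound up to a polylogarithmic factor.

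Both theorems concern network calls. The lower bound does not cover a competitor large enough to store the whole network, and the converse makes no claim about running time.

\section{Exact Models and Their Inverses}
\label{sec:models}

Data are strings $x\in\{0,1\}^d$, and logarithms are in base two. For comparison with continuous models, a distribution $\nu$ is identified with the density $\tilde\nu$ of $(x+u)/2$ on $[0,1]^d$, where $x\sim\nu$ and $u$ is uniform on $[0,1)^d$. Rounding recovers $x$.

\subsection{Modeling with a Black-Box Network}

A \emph{network} $\theta$ is a function on a finite set of inputs, called \emph{entries}, with a prescribed range at each entry. A \emph{call} reads one entry. An \textbf{exact model with $q$ calls} assigns a distribution $\nu_\theta$ to every network, subject to two conditions.

\head{Condition 1: Exact Sampling} There is an algorithm $S^\theta(u)$ with at most $q$ calls, whose noise $u$ has a law independent of $\theta$, such that $S^\theta(u)\sim\nu_\theta$ for every $\theta$.

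\head{Condition 2: Exact Likelihood} There is a deterministic algorithm with at most $q$ calls that returns $\nu_\theta(x)$ for every $x$ and $\theta$.

\subsection{Inverting a Sampler}

An \textbf{autoencoder with $T$ calls} is a triple $(\pi,D,E)$. The prior $\pi$ is a probability measure on an arbitrary latent space and does not depend on $\theta$. The decoder $D^\theta$ is a deterministic map from latents to data, and the encoder $E^\theta$ is a randomized map from data to latents. Each makes at most $T$ calls. The two directions define two laws on pairs $(x,z)$:
\begin{equation}
\sQ:\ x\sim\nu_\theta,\ z\sim E^\theta(x);
\qquad\qquad
\sP:\ z\sim\pi,\ x=D^\theta(z).
\end{equation}
They coincide exactly when $D$ samples $\nu_\theta$ and $E$ samples its posterior. We call $\KL(\sQ\,\|\,\sP)$ the \emph{gap} of the autoencoder. The decoder need not resemble the sampler $S$.

Training is modeled by a class of autoencoders. An architecture with $T$ bits of parameters is a class of size at most $2^T$, from which a member may be chosen after seeing all of $\theta$.

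\section{Doubly Normalized Blocks}
\label{sec:blocks}

The basic unit of COS is a conditional distribution $K_h(y\mid\omega)$ whose sums over $y$ and over $\omega$ are both independent of the network $h$. Fix a large integer $\lambda$ and set
\begin{equation}
\label{eq:params}
m=8\lambda,\qquad t=2\lambda^2,\qquad A=2mt,\qquad r=128A^2/t=2^{16}\lambda^4 .
\end{equation}

\subsection{Modeling a Block}

Let $n$ be the least power of two exceeding $2mr$, let $\F$ be the field with $n$ elements, and let $\gamma$ generate $\F^\times$. A \emph{seed} is a polynomial $\omega\in\F[X]$ of degree less than $2mt$, and $\Omega$ is the set of seeds. For $j=0,\dots,r-1$, the $j$th \emph{symbol} of $\omega$ is
\[
\big(\omega(\gamma^{2mj}),\ \omega(\gamma^{2mj+1}),\ \dots,\ \omega(\gamma^{2mj+2m-1})\big).
\]
This is the folded Reed--Solomon encoding of \citet{guruswami2008}. Write the symbol in binary. Its first bit gives a sign $p_j(\omega)\in\{\pm1\}$, and its remaining bits give an address $v_j(\omega)$. The network $h$ assigns a value in $[-1,1]$ to each pair $(j,v)$. The $r$ pairs $(j,v_j(\omega))$ are the \emph{entries of $\omega$}.

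For $a\in[-1,1]^r$, let $s_0,\dots,s_{r-1}$ be independent signs with means $a_j$, and define
\begin{equation}
\label{eq:psi}
\psi(a)=\frac1Z\,\E\Big(\sum_j s_j\Big)^t,
\end{equation}
where $Z$ is chosen so that $\psi(0)=1$. Since $t$ is even, $\psi\ge0$. The block is
\begin{equation}
\label{eq:kernel}
K_h(y\mid\omega)=2^{-r}\,\psi\Big(\big(y_j\,p_j(\omega)\,h(j,v_j(\omega))\big)_{j<r}\Big),\qquad y\in\{\pm1\}^r .
\end{equation}

\begin{lemma}
\label{lem:double}
(\textbf{Double normalization}) For every $h$, every $\omega$ and every $y$,
\[
\sum_{y'}K_h(y'\mid\omega)=1,\qquad\qquad \frac1{|\Omega|}\sum_{\omega'}K_h(y\mid\omega')=2^{-r}.
\]
\end{lemma}

The second identity is our integration trick. Its left side involves every entry of $h$, yet evaluating it takes no calls.

\subsection{Sampling from a Block}

Given $\omega$, a sample from $K_h(\cdot\mid\omega)$ takes $r$ calls:
\begin{enumerate}
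\item draw $e\in\{\pm1\}^r$ with probability $2^{-r}\psi(e)$,
\item draw independent signs $s_j$ with means $h(j,v_j(\omega))$,
\item set $y_j=e_j\,p_j(\omega)\,s_j$.
\end{enumerate}
When $h$ takes values in $\{\pm1\}$, we say that $\omega$ \emph{matches} $y$ if
\begin{equation}
\Big|\sum_j y_j\,p_j(\omega)\,h(j,v_j(\omega))\Big|\ge 2A .
\end{equation}

\begin{lemma}
\label{lem:match}
The procedure above samples $K_h(\cdot\mid\omega)$. If $h$ takes values in $\{\pm1\}$, then $\omega$ matches the output with probability at least $1-2^{-t}$.
\end{lemma}

It is therefore easy to produce a matching pair by choosing $\omega$ first. For a random $h$, it is hard to do so by choosing $y$ first (Appendix~\ref{app:hard}).

\section{Commit-and-Open Sampler}

A single block gives no separation. The pair $(\omega,y)$ can be generated autoregressively, and $y$ alone is uniform. COS combines these two easy distributions so that the choice between them is made only after $y$ is fixed.

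\subsection{Architecture}

COS has $2k$ blocks $b=(i,a)$, with $i\in\{1,\dots,k\}$ and $a\in\{0,1\}$. Its network is $\theta=(h,g)$, where $h=(h_b)_b$ has separate entries for each block and $g:\{\pm1\}^{2kr}\to[0,1]^k$. Algorithm~\ref{alg:cos} defines the distribution. For $c\in\{0,1\}^k$, the blocks in $J(c)=\{(i,c_i):i\le k\}$ are called \emph{opened}.

\begin{algorithm}[h]
\caption{Sampling from $\nu_\theta$}
\label{alg:cos}
\begin{algorithmic}
\STATE For each block $b$, independently draw a uniform seed $\omega_b$ and $y_b\sim K_{h_b}(\cdot\mid\omega_b)$.
\STATE Call $g$ at $y=(y_b)_b$, and draw independent bits $c_i$ with means $g_i(y)$.
\STATE Keep the seeds $o_i=\omega_{i,c_i}$ and discard the other $k$ seeds.
\STATE {\bfseries Output:} $x=(y,c,o_1,\dots,o_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{COS is an Exact Model}

\begin{lemma}
\label{lem:exact}
For every network, the component $y$ of a sample is uniform, and
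\begin{equation}
\label{eq:lik}
\nu_\theta(y,c,o)=\prod_{i=1}^k\frac{\big[c_i\,g_i(y)+(1-c_i)(1-g_i(y))\big]\;K_{h_{i,c_i}}(y_{i,c_i}\mid o_i)}{2^r\,|\Omega|}.
\end{equation}
COS is an exact model with $q=2kr+1=\Theta(k\lambda^4)$ calls in dimension $d=\Theta(k\lambda^4)$. Sampling and evaluation take $\mathrm{poly}(d)$ arithmetic operations and uniform random draws.
\end{lemma}

The likelihood is a polynomial in the network outputs, so it is differentiable. COS can also be made universal at a cost of $d+1$ further calls, by mixing it with an autoregressive model and letting the network supply the mixture weight. The mixture has all four properties sought by \citet{li2022}, and it contains the distributions below as special cases.

\subsection{COS is Not an Inverse Transform Sampler}

Let $T=2^\lambda$. By a \emph{random network} we mean that $h$ and $g$ are independent of each other, with values uniform on $\{\pm1\}$ and $\{0,1\}^k$ respectively, and that each is $T^6$-wise independent. Fully random tables qualify. So do truncated random polynomials of degree less than $T^6$ over a binary field. For $k\le T$, these are computed by Boolean circuits, and hence by ReLU networks, of size $T^{O(1)}$.

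\begin{theorem}
\label{thm:main}
(COS has no approximate inverse with few calls) Let $\lambda$ be sufficiently large, $T=2^\lambda$, and $10\lambda\le k\le T$. Fix any class of at most $2^T$ autoencoders with $T$ calls. With probability at least $1-3\cdot2^{-T}$ over a random network, every member of the class satisfies
\begin{equation}
\TV(\sQ,\sP)\ \ge\ 1-\frac1T,\qquad\qquad \KL(\sQ\,\|\,\sP)\ \ge\ \frac k3=\Omega\Big(\frac{d}{\log^4T}\Big).
\end{equation}
\end{theorem}

The proof examines the moment at which the decoder first calls $g$ at the $y$ it will output. For most of the blocks it goes on to open, it must already have located a matching seed, since such seeds are hard to find once $y$ is fixed. It has not yet seen $c$, so it needs seeds for both blocks of most pairs, or else a lucky guess. But an encoder that starts from $x$ cannot lead it to a matching seed for an unopened block. Nearly all encoded latents therefore correspond to lucky runs, and these have exponentially small prior mass.

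\begin{corollary}
\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, fix an architecture of one of the following kinds, with at most $T$ bits of parameters and at most $T$ calls in each direction. With the same probability, the stated bound holds for all parameter values.
\begin{enumerate}
\item For an autoregressive model $\mu$ in any coordinate order, $\TV(\nu_\theta,\mu)\ge1-1/T$ and $\KL(\nu_\theta\|\mu)\ge k/3$. For a normalizing flow or a continuous NITS model, the same holds with $\tilde\nu_\theta$ in place of $\nu_\theta$.
\item For a latent variable model with finitely many generative steps, each autoregressive or a flow, and any inference model, $\E_{x\sim\nu_\theta}[\log\nu_\theta(x)-\mathrm{ELBO}(x)]\ge k/3$. Here the encoding direction consists of sampling the inference model and inverting the generative steps.
\item For a self-delimiting lossless code, the expected length exceeds the entropy of $\nu_\theta$ by at least $k/3$ bits.
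\end{enumerate}
\end{corollary}

Item 2 includes variational autoencoders with factorized priors and likelihoods, and discrete-time Gaussian diffusion models.

Two choices of parameters are of particular interest. With $k=10\lambda$, the separation holds against budgets $T=2^{\Omega(d^{1/5})}$. With $\lambda=\lceil2C\log k\rceil$, for any fixed $C\ge1$ and large $k$, it holds against budgets $d^C$ and the loss is $\Omega_C(d/\log^4d)$ bits.

\subsection{The Gap of COS is Nearly the Largest Possible}

Say that an exact model \emph{forgets at most $f$ calls} if, for every network and every noise value, at most $f$ of the entries read by the sampler go unread when the evaluator is run on its output. One may always take $f=q$. Autoregressive models have $f=0$, and COS has $f=kr$.

\begin{theorem}
\label{thm:upper}
(Forgotten calls are the only obstruction) Every exact model with $q$ calls that forgets at most $f\le q$ calls has a single autoencoder with $q$ calls such that, for every network,
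\begin{equation}
\KL(\sQ\,\|\,\sP)\ \le\ \log\sum_{i=0}^f\binom qi\ \le\ q .
\end{equation}
\end{theorem}

Thus, for each fixed $C\ge1$, the largest gap that an exact model with $q$ calls can force on budgets $q^C$ lies between $\Omega_C(q/\log^4q)$ and $q$. The upper bound does not depend on the dimension or on the size of the network's outputs.

\section{Related Work}

Earlier work either turns particular likelihood models into invertible maps and codes, or shows that certain distributions cannot be compressed.

\head{Constructing an Inverse} Autoregressive models are flows through their conditional distribution functions \citep{papamakarios2021}, which NITS represents directly. \citet{nielsen2020} place flows and variational autoencoders in one framework of maps with stochastic inverses. Bits-back coding turns both into compressors \citep{townsend2019,ho2019}, and \citet{mazor2026} relate efficient autoregressive models to monotone encodings. Theorem~\ref{thm:upper} gives such a conversion for all exact models at the level of calls, and Theorem~\ref{thm:main} shows that it cannot always be lossless. \citet{lin2021} prove conditional limitations of autoregressive models relative to energy-based and latent variable models, which do not offer both exact likelihoods and fast sampling.

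\head{Ruling Out an Inverse} The compression of efficiently recognizable or samplable sources was studied by \citet{goldberg1991} and \citet{trevisan2005}. The closest result to ours is due to \citet{wee2004}, who constructs an oracle relative to which a samplable source with a membership test is almost completely incompressible. There the oracle supplies both the sampler and the test, and their agreement is a promise that fails for most oracles. By Theorem~\ref{thm:upper}, no construction with a constant number of calls can give such a gap without a promise. COS needs no promise, and it is hard relative to an unstructured random oracle. \citet{hsiao2007} separate conditional notions of compressibility and pseudoentropy under cryptographic assumptions.

\head{Sources of the Techniques} Revealing one of two preimages according to a hash of the commitments combines ideas of \citet{lamport1979} and \citet{fiat1986}. A one-way permutation would make the discarded preimages easy to sum out, but one cannot be built from a random oracle in a black-box way \citep{rudich1988,kahn2000}. The doubly normalized block takes its place. Normalization for every table is also the defining constraint of the partition bound of \citet{jain2010}.

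Normalizing a low-degree polynomial by limited independence is an idea used in decoded quantum interferometry \citep{jordan2024}. Query lower bounds from list recovery of folded Reed--Solomon codes are due to \citet{yamakawa2022}, and Lemma~\ref{lem:list} is the interpolation argument of \citet{guruswami2008} and \citet{guruswami2009}. Lemma~\ref{lem:pre} is a form of presampling \citep{unruh2007}, proved by the moment method as in \citet{guo2021}.

\section{Conclusion}

For architectures that treat their network as a black box, exact likelihoods and fast exact sampling do not imply invertibility, even approximately. The difference comes from network calls that the sampler makes and the likelihood sums out. It is worth at most one bit per call, and COS comes within a polylogarithmic factor of this against polynomial budgets. COS was designed to prove the separation, and its constants are large. Whether summing out calls in this way helps on natural data remains open.

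\appendix
\section{Proofs}

Throughout, $\lambda$ is sufficiently large and $T=2^\lambda$. Put
\[
L=n^m,\qquad \eta=2e^{-A^2/(2r)}=2e^{-\lambda^2/128}.
\]
Since $n=O(\lambda^5)$, we have $L=2^{O(\lambda\log\lambda)}$, and so
\begin{equation}
\label{eq:small}
L^2\eta\le T^{-6}.
\end{equation}

\subsection{COS is an Exact Model}

\begin{proof}
(Lemma~\ref{lem:double}) Expand Eq.~\eqref{eq:psi} using $s_j^2=1$ and independence. This shows that $\psi$ is multilinear, of degree at most $t$, with constant term $1$. Summing Eq.~\eqref{eq:kernel} over $y$ cancels every nonconstant monomial, which gives the first identity.

Any $t$ symbols consist of the values of $\omega$ at $2mt$ distinct points. For a uniform seed they are therefore independent and uniform. Within a symbol, $p_j$ is a uniform sign independent of $v_j$. The variables $y_jp_j(\omega)h(j,v_j(\omega))$ are thus $t$-wise independent with mean zero, whatever $h$ is. Averaging over $\omega$ again cancels every nonconstant monomial.
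\end{proof}

\begin{proof}
(Lemma~\ref{lem:match}) The weights $2^{-r}\psi(e)$ are nonnegative and sum to $\psi(0)=1$. Given $s$, the output is $y$ with probability $2^{-r}\psi((y_jp_j(\omega)s_j)_j)$. Averaging over $s$ gives Eq.~\eqref{eq:kernel}, by multilinearity.

If $h$ takes values in $\{\pm1\}$, the sum that defines a match equals $\sum_je_j$. A match therefore fails with probability at most $(2A)^t/Z$. Now $Z$ counts the $t$-tuples of indices in which each index occurs an even number of times. Counting only those with $t/2$ distinct indices,
\[
Z\ \ge\ \frac{t!}{2^{t/2}(t/2)!}\;r(r-1)\cdots(r-t/2+1)\ \ge\ \Big(\frac t4\cdot\frac r2\Big)^{t/2}=(4A)^t. \qedhere
\]
\end{proof}

\begin{proof}
(Lemma~\ref{lem:exact}) The joint probability of all the seeds, $y$ and $c$ is
\[
\Pr(c\mid y)\prod_b|\Omega|^{-1}K_{h_b}(y_b\mid\omega_b).
\]
By Lemma~\ref{lem:double}, summing over a seed replaces its factor by $2^{-r}$. Summing over the $k$ discarded seeds gives Eq.~\eqref{eq:lik}. Summing over all the seeds and $c$ shows that $y$ is uniform.

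The sampler makes $2kr+1$ calls and the evaluator makes $kr+1$. The dimension is $2kr+k+2kmt\log n=\Theta(k\lambda^4)$. To evaluate $\psi$, compute the law of $\sum_js_j$ by $r$ convolutions. To draw $e$, first draw its sum, which has $r+1$ possible values, and then place the signs uniformly. The field has size $\mathrm{poly}(\lambda)$, so it and $\gamma$ can be found by search.
\end{proof}

\subsection{Blocks are Hard to Invert}
\label{app:hard}

A set $R$ of entries \emph{exposes} a seed in block $b$ if it contains at least $A$ of that seed's entries in block $b$. This depends on which entries belong to $R$, and not on their values.

\begin{lemma}
\label{lem:list}
A set of at most $T^7$ entries exposes at most $L$ seeds in each block.
\end{lemma}

\begin{proof}
Each entry corresponds to two possible symbols, one for each sign. Each symbol contains $m+1$ windows of $m$ consecutive field elements. This gives at most $2(m+1)T^7<2^m$ points of $\F^m$. Hence some nonzero multilinear polynomial $G\in\F[Y_1,\dots,Y_m]$ vanishes at all of them.

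If $\omega$ is exposed, then $G(\omega(X),\omega(\gamma X),\dots,\omega(\gamma^{m-1}X))$ has at least $(m+1)A$ distinct roots and degree less than $m\cdot2mt=mA$. It is therefore the zero polynomial.

Let $\xi$ be a root of $X^{n-1}-\gamma$ in an extension of $\F$. Then $\xi^{n^i}=\gamma^i\xi$, so $\xi$ has $n-1$ distinct conjugates over $\F$, and $\omega(\gamma^i\xi)=\omega(\xi)^{n^i}$. For every exposed $\omega$, the element $\omega(\xi)$ is thus a root of $G(Y,Y^n,\dots,Y^{n^{m-1}})$. Distinct multilinear monomials give distinct powers of $Y$, so this polynomial is nonzero. Its degree is less than $n^m$. Finally, $\omega\mapsto\omega(\xi)$ is injective, because $\deg\omega<2mt\le n-1$.
\end{proof}

\begin{lemma}
\label{lem:late}
Fix a set $I$ of blocks, strings $(y_b)_{b\in I}$, and a set $R$ of entries together with their values, which are signs in the blocks of $I$. Suppose that the other entries of these blocks are independent uniform signs, independent of all other information available to an algorithm. The algorithm reads entries adaptively, enlarging $R$ to a set $R'$ of size at most $T^7$. Then the probability that every $b\in I$ has a seed that matches $y_b$ and is exposed by $R'$ but not by $R$ is at most $(L\eta)^{|I|}$.
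\end{lemma}

\begin{proof}
Call a seed \emph{new} if it is exposed by the entries known so far but not by $R$. When a seed becomes new, exactly $A$ of its entries are known. For it to match, the other $r-A$ terms must have a sum of absolute value at least $A$. By Hoeffding's inequality, this has conditional probability at most $\eta$.

Let $U_b$ be the current set of new seeds in block $b$, and define
\[
\Phi_b=\eta\,(L-|U_b|)+\sum_{\omega\in U_b}\Pr(\omega\text{ matches }y_b\mid\text{known entries}).
\]
This starts at $L\eta$ and is nonnegative by Lemma~\ref{lem:list}. When an entry of block $b$ is read, the existing terms of the sum keep their expectations, and each seed added to $U_b$ replaces one $\eta$ by a number that is at most $\eta$. The other $\Phi_{b'}$ do not change. Hence $\prod_{b\in I}\Phi_b$ is a supermartingale.

When the algorithm stops, the unread entries of different blocks are independent. By a union bound within each block, the conditional probability of the stated event is at most $\prod_{b\in I}\Phi_b$. Taking expectations proves the lemma.
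\end{proof}

\subsection{COS is Not an Inverse Transform Sampler}

We first show a lemma that allows a union bound over all trained parameters. An \emph{experiment} is a randomized algorithm that receives a set $R$ of entries without their values, makes at most $N$ calls, and then either wins or loses.

\begin{lemma}
\label{lem:pre}
Suppose that for a fully independent uniform table, every set $R$ with $|R|\le MN$, and every conditioning on the values in $R$, the experiment wins on input $R$ with probability at most $\delta$. Let $\theta$ be an $MN$-wise independent uniform table. Then with probability at least $1-4^{-M}$ over $\theta$, there is an input $R$ with $|R|\le MN$ on which the experiment wins with probability at most $4\delta$ over its own randomness.
\end{lemma}

\begin{proof}
Let $w(\theta)$ be the minimum winning probability over such inputs. Run the experiment $M$ times with fresh randomness, giving each run the set of entries read by the earlier runs. For a fixed table, all the runs win with probability at least $w(\theta)^M$.

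For a fully independent table, conditioning on the earlier runs fixes only the entries that they read. All the runs then win with probability at most $\delta^M$. The whole process reads at most $MN$ entries, so this probability is the same for an $MN$-wise independent table. Thus $\E\,w(\theta)^M\le\delta^M$, and Markov's inequality finishes the proof.
\end{proof}

Now we prove the main theorem.

\begin{proof}
(Theorem~\ref{thm:main}) Extend each decoder so that, after computing its output $(y,c,o)$, it also calls $g(y)$ and reads the entries of each $o_i$ in block $(i,c_i)$. The extended decoder makes at most $T+1$ calls to $g$. Every experiment below makes at most $2T+3kr+r+2\le T^2$ calls, so we take $N=T^2$.

Given a set $R$ of entries of $h$, say that a seed is \emph{visible} at a moment in the decoder's run if it is exposed by $R$ together with the entries that the decoder has read so far.

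\head{Step 1: Finding many seeds late is unlikely.} Let $W_1(R)$ be the set of latents $z$ whose output $(y,c,o)$ has the following property: for at least $k/2$ indices $i$, the seed $o_i$ matches $y_{i,c_i}$ in block $(i,c_i)$ and was not visible there at the first call to $g(y)$.

Consider the experiment that draws $z\sim\pi$, runs the decoder, and wins if $z\in W_1(R)$. Its outcome is determined by $R$, $z$ and the values read. Take a fully independent table and condition on the values in $R$. Fix one of the at most $T+1$ calls to $g$, and condition on the run up to that call. This fixes its argument $y$.

A win in which this is the first call to $g(y)$, for the $y$ that is output, requires at least $k/2$ blocks with a matching seed that becomes exposed later. By Lemma~\ref{lem:late}, a union bound over calls and sets of blocks, and Eq.~\eqref{eq:small}, the winning probability is at most
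\[
(T+1)\,2^{2k}(L\eta)^{k/2}\le(T+1)\,2^{-k}.
\]
Apply Lemma~\ref{lem:pre} with $M=T$ and take a union bound over the class. Except with probability $2^T4^{-T}=2^{-T}$, every member has a set $R$ with $|R|\le T^3$ and
\begin{equation}
\label{eq:w1}
\pi(W_1(R))\le4(T+1)\,2^{-k}.
\end{equation}
Entries of $g$ play no part in visibility, so we remove them from $R$.

This set depends on $\theta$, so the next two steps treat all candidates for it at once. The network $h$ has $2^{O(\lambda\log\lambda)}<2^T$ entries, and hence there are at most $2^{T^4}$ sets of at most $T^3$ of them. We will use Lemma~\ref{lem:pre} with $M=T^4$. A union bound over members of the class and sets $R$ then gives a failure probability of at most
\begin{equation}
\label{eq:union}
2^{T+T^4}\,4^{-T^4}\le2^{-T}.
\end{equation}

\head{Step 2: Guessing the opened blocks is unlikely.} At the decoder's first call to $g$ at a point $y$, let $O$ be the set of blocks $b$ with a visible seed that matches $y_b$. For a set $Y$ of entries of $g$, let $W_2(R,Y)$ be the set of latents whose run contains such a first call with
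\[
y\notin Y,\qquad |O|\ge k/2,\qquad O\subseteq J(g(y)).
\]

Fix $R$ and all of $h$, and regard $g$ alone as the random table. The experiment with input $Y$ draws $z\sim\pi$, runs the decoder, and wins if $z\in W_2(R,Y)$. Since $h$ is fixed, $O$ is determined before the call is answered. For a fully independent $g$ conditioned on its values in $Y$, the answer at a new point $y\notin Y$ is uniform. So $O\subseteq J(g(y))$ has probability at most $2^{-|O|}$, and the winning probability is at most $(T+1)2^{-k/2}$.

By Lemma~\ref{lem:pre} and Eq.~\eqref{eq:union}, except with probability $2^{-T}$, every member and every $R$ with $|R|\le T^3$ have a set $Y$ with $|Y|\le T^6$ and
\begin{equation}
\label{eq:w2}
\pi(W_2(R,Y))\le4(T+1)\,2^{-k/2}.
\end{equation}

\head{Step 3: The encoder cannot supply seeds for unopened blocks.} Fix $R$ with $|R|\le T^3$. Draw $x=(y,c,o)$ by Algorithm~\ref{alg:cos}, draw $z\sim E^\theta(x)$, and run the decoder on $z$. Let $B$ be the event that, at the end of this run, some block $b\notin J(c)$ has a visible seed that matches $y_b$.

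To obtain an experiment, continue as follows. Choose an unopened block $b$ uniformly, choose one of its visible seeds uniformly if there is one, read the entries of that seed, and win if it matches $y_b$. This experiment ignores the input set of Lemma~\ref{lem:pre}. By Lemma~\ref{lem:list}, for each fixed network it wins with probability at least $\Pr(B)/(kL)$.

Take a fully independent table, conditioned on its values in any set $R_0$ with $|R_0|\le T^6$. We bound the probability of winning in a given block $b$, in two cases.

First suppose that the chosen seed is exposed by $R_0$. There are at most $L$ such seeds. By Lemma~\ref{lem:exact}, $y_b$ is uniform and independent of the network, so each of them matches with probability at most $\eta$. This case contributes at most $L\eta$.

For the other case, condition on $x$ with $b\notin J(c)$, on $g$, and on the tables of all the other blocks. The likelihood in Eq.~\eqref{eq:lik} does not involve $h_b$. By Bayes' rule, the entries of $h_b$ outside $R_0$ remain independent and uniform. The rest of the experiment receives only $x$ from the sampler, and it reads all the entries of the chosen seed. Lemma~\ref{lem:late} with $I=\{b\}$ therefore bounds this case by $L\eta$ as well.

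Summing over the $2k$ blocks, the winning probability is at most $4kL\eta$. By Lemma~\ref{lem:pre} and Eq.~\eqref{eq:union}, except with probability $2^{-T}$, every member and every such $R$ satisfy
\begin{equation}
\label{eq:leak}
\Pr(B)\le16k^2L^2\eta\le16\,T^{-4}.
\end{equation}

\head{Step 4: Separating the two laws.} Fix a network outside the three exceptional events, and fix a member of the class. Choose $R$ from Step 1 and then $Y$ from Step 2. Put $W=W_1(R)\cup W_2(R,Y)$. By Eqs.~\eqref{eq:w1} and~\eqref{eq:w2} and $k\ge10\lambda$,
\[
\pi(W)\le16\,T\,2^{-k/2}\le2^{4-2k/5}\le16\,T^{-4}.
\]

Draw $(x,z)\sim\sQ$, so that $c=g(y)$. By Lemma~\ref{lem:match}, the uniformity of $y$, and Eq.~\eqref{eq:leak}, except with probability
\[
\varepsilon=2k\,2^{-t}+T^6\,2^{-2kr}+16\,T^{-4}\le T^{-2},
\]
all the opened seeds match, $y\notin Y$, and $B$ does not occur.

Suppose that these three facts hold and that $D^\theta(z)=x$. Consider the set $O$ at the decoder's first call to $g(y)$. Since $B$ does not occur, $O\subseteq J(c)$. If $|O|\ge k/2$, then $z\in W_2(R,Y)$. Otherwise more than $k/2$ opened blocks lie outside $O$. Their seeds match, and so were not visible at that call. Hence $z\in W_1(R)$.

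The event $\mathcal A=\{(x,z):D^\theta(z)\ne x\text{ or }z\in W\}$ therefore has $\sQ(\mathcal A)\ge1-\varepsilon$ and $\sP(\mathcal A)=\pi(W)$. This gives
\[
\TV(\sQ,\sP)\ge1-T^{-2}-16\,T^{-4}\ge1-1/T.
\]
Data processing for the indicator of $\mathcal A$ gives
\[
\KL(\sQ\,\|\,\sP)\ \ge\ \sQ(\mathcal A)\log\frac1{\sP(\mathcal A)}-1\ \ge\ (1-T^{-2})\Big(\frac{2k}5-4\Big)-1\ \ge\ \frac k3. \qedhere
\]
\end{proof}

\begin{proof}
(Corollary~\ref{cor:main}) For each parameter value we build an autoencoder, and we apply Theorem~\ref{thm:main} to the resulting class.

For an autoregressive model, let $\pi$ be uniform on $[0,1]^d$ and let $D$ be the inverse transform sampler. The encoder draws each $z_i$ uniformly from the interval that produces $x_i$ given the earlier coordinates, and acts arbitrarily if $\mu(x)=0$. Then $\sQ$ and $\sP$ are the images of $\nu_\theta$ and $\mu$ under the same randomized map. Both bounds follow by data processing.

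For a flow or a continuous NITS model, $D$ is the forward map followed by rounding, and $E$ dequantizes $x$ and applies the inverse map. Now $\sQ$ and $\sP$ are the images of $\tilde\nu_\theta$ and $\mu$ under the map that sends a point to its rounding and its preimage. Data processing applies again.

For a latent variable model, let $z$ list the noise of all the generative steps. The encoder draws the latent variables from the inference model, and then recovers the noise of each step as above. Thus $\sQ$ and $\sP$ are the images, under the same randomized map, of the inference and generative joint laws of data and latent variables. The divergence between those joint laws is $\E[\log\nu_\theta(x)-\mathrm{ELBO}(x)]$.

For a code, let $z$ be an infinite sequence of fair bits. The decoder parses a codeword from its beginning, and outputs a fixed string if it cannot do so within its budget. The encoder appends fair bits to the codeword of $x$. If that codeword has length $\ell(x)$, then $d\sQ/d\sP=\nu_\theta(x)2^{\ell(x)}$ almost surely under $\sQ$. The gap is therefore the expected length minus the entropy.
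\end{proof}

\subsection{The Gap of COS is Nearly the Largest Possible}

\begin{proof}
(Theorem~\ref{thm:upper}) We may assume that the sampler never repeats a call. Fix a default network $\theta^0$, and let $\mathcal I$ be the family of subsets of $\{1,\dots,q\}$ of size at most $f$. A latent is a pair $(u,I)$. Under the prior, $u$ has the sampler's noise law $\pi_0$, and $I$ is independent and uniform on $\mathcal I$. The decoder runs the sampler on $u$, answering its $i$th call from $\theta^0$ if $i\in I$ and from $\theta$ otherwise.

Given $x$ with $\nu_\theta(x)>0$, the encoder runs the evaluator and records the set $C$ of entries that it reads. Let $\theta'$ agree with $\theta$ on $C$ and with $\theta^0$ elsewhere. The evaluator behaves identically on the two networks, and it is correct for both. Hence
\[
\nu_{\theta'}(x)=\nu_\theta(x).
\]
The encoder knows all of $\theta'$. With no further calls, it draws $u$ from $\pi_0$ conditioned on $S^{\theta'}(u)=x$. It lets $I$ be the set of positions in that run at which the call falls outside $C$. The bound on forgotten calls, applied to $\theta'$, gives $I\in\mathcal I$.

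On $(u,I)$ the decoder reproduces this run and outputs $x$. On the triples $(x,u,I)$ that the encoder can produce, the density of $\sQ$ with respect to $\pi_0$ in $u$ and counting measure in $(x,I)$ is $\nu_\theta(x)/\nu_{\theta'}(x)=1$. The density of $\sP$ there is $1/|\mathcal I|$. Therefore $\KL(\sQ\,\|\,\sP)=\log|\mathcal I|$.
\end{proof}

\end{document}
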